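# Stochastic Set Cover and Polynomial Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Stochastic Set Cover, $d$ elements have to be covered by items that turn into independent random sets when they are bought. If items can be used repeatedly, a simple non-adaptive policy is within a factor $\ln d+1$ of the best adaptive one. The known hardness of improving on this factor is inherited from deterministic Set Cover. We prove that approximating the adaptive optimum within $(1-\epsilon)\ln d$ is PSPACE-hard under randomized quasi-polynomial-time reductions, with or without item multiplicity. So even an exact solver for the deterministic problem does not help, unless PSPACE reduces to NP in randomized quasi-polynomial time.

We also show that, with multiplicity, the optimum of an instance of size $N$ can be approximated within $O(\gamma^{-2}\log d/\log\log d)$ in polynomial time with $N^{\gamma+o(1)}$ alternations, for every fixed $\gamma\in(0,1)$. Hence in that model our reduction cannot be made polynomial, unless all of PSPACE can be decided in polynomial time with $n^\gamma$ alternations for every $\gamma>0$.

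## 1 Introduction

Goemans and Vondrák [13] introduced covering problems in which the target is known and the covering sets are random. They compared three quantities: the approximability of the deterministic problem, the adaptivity gap, and the approximability of the stochastic problem. When items can be used repeatedly, all three are $\Theta(\log d)$. They asked whether such coincidences reflect a real connection, given that the adaptivity gap is defined without any mention of computation.

The lower bound on stochastic approximability in this picture comes from deterministic instances, where adaptivity is worthless. It says nothing about the difficulty of being adaptive. We therefore remove the deterministic difficulty and ask the question again. Suppose that Set Cover, and every other problem in NP, can be solved exactly. Can we then guarantee a factor better than the adaptivity gap? With polynomial space we can, since a recursion over the possible outcomes approximates the optimum arbitrarily well.

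In this paper, we show that beating the gap by a constant factor already requires the power of polynomial space, up to quasi-polynomial reductions. Thus the adaptivity gap is the threshold of a computational problem much harder than the deterministic one.

### 1.1 Definitions

**Definition 1 (Stochastic Set Cover).** *An instance consists of a ground set $X$ with $|X|=d$ and a list of items. Item $i$ has a cost $c_i$ and a random set $S(i)\subseteq X$, given as an explicit list of sets with rational probabilities. Buying an item reveals its set, independently of everything else. With multiplicity, an item can be bought repeatedly, with a fresh outcome each time. Without multiplicity, it can be bought once. The items available must cover $X$ with probability 1.*

*$ADAPT$ is the minimum expected cost of covering $X$. $NONADAPT$ is the same minimum over policies that follow a fixed sequence of items. Their ratio $NONADAPT/ADAPT$ is the adaptivity gap.*

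Policies have unlimited computing power and may be randomized. Our constructions attach extra data to the outcomes. This does not change $ADAPT$, because a policy that sees only the set can draw the data from its conditional distribution.

### 1.2 Our results

With multiplicity, the worst adaptivity gap is $(1+o(1))\ln d$ (Lemma 1). Our main result, Theorem 1, is that approximating $ADAPT$ within $(1-\epsilon)\ln d$ is PSPACE-hard. It holds with and without multiplicity. The reduction runs in quasi-polynomial time and is randomized, with one-sided error.

The NP-hardness of this factor was also first proved by a superpolynomial reduction [11], which was later made polynomial [10]. Our second result is evidence that this cannot happen for PSPACE. Theorem 2 shows that, with multiplicity, a factor $O(\gamma^{-2}\log d/\log\log d)$ needs only polynomial time and $N^{\gamma+o(1)}$ alternations. So in that model no factor $\omega(\log d/\log\log d)$ is PSPACE-hard under polynomial-time reductions, unless PSPACE collapses to $n^\gamma$ alternations for every $\gamma>0$.

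The reduction makes the policy act as the prover in an interactive proof, with the outcomes of items as challenges. The difficulty is that a policy need not follow the protocol. It can buy items in any order, retry them, or pretend to have seen an outcome, at the price of a few uncovered elements.

We use two devices against this. The first forces a cheating policy to invent an $\Omega(1/\log n)$ fraction of every transcript, where $n$ is the size of the statement being proved. This is not enough, since each invented transcript can still shrink the uncovered set by a logarithmic factor. The second device makes it cost $\Omega(\log\log n)$ to exploit one transcript. It delivers the challenges of many games as rare by-products of the same purchases. An honest policy collects them simultaneously, whereas a cheating policy has to collect them one game at a time.

### 1.3 Previous work

**Stochastic covering.** The adaptive greedy policy is a $(\ln d+1)$-approximation [17]. Without multiplicity, the adaptivity gap is $\Omega(d)$ [13] and $O(d\log d)$ [12]; see also [1]. The hardness of the factor $(1-\epsilon)\ln d$ follows from the deterministic case [11, 10]. We know of no published PSPACE-hardness of approximation for Stochastic Set Cover.

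**Games against nature.** Exact optimization under uncertainty is often PSPACE-hard [20], including Stochastic Packing [8]. Condon, Feigenbaum, Lund and Shor [5] proved hardness within some constant factor for stochastic satisfiability. This was carried over to online matching [21, 4], and versions with a limited number of rounds appear in [2]. In satisfiability and online matching, the order of the moves is part of the problem. Golovin and Krause [14] prove strong hardness for adaptive problems that lack the diminishing returns present here.

**Borrowed ideas.** The protocol in Lemma 2 combines Shen's arithmetization [23] with the technique of retaining old claims from [5]. Our commitments resemble the use of list-recoverable codes in [18]. The last gadget of the reduction is a biased version of that of Lund and Yannakakis [19]. The iteration in Lemma 10 is of the Blahut–Arimoto or EM type [3, 6, 7].

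## 2 The adaptivity gap with multiplicity

We begin with a routine sharpening of the constants in [13].

**Lemma 1.** *With multiplicity, $NONADAPT\le(\ln d+1)\,ADAPT$, and the ratio can be $(1-o(1))\ln d$.*

*Proof.* Let $x\ge0$ minimize $\sum c_ix_i$ subject to $\sum_i x_i\Pr[e\in S(i)]\ge1$ for all $e\in X$. The minimum is at most $ADAPT$ [13, Theorem 1]. Buy item $i$ according to a Poisson process of rate $x_i$. Every element is covered at rate at least 1, so the expected finishing time is at most $\int_0^\infty\min\{1,de^{-t}\}\,dt=\ln d+1$. The expected cost is $\sum c_ix_i$ times this, and the order of purchases is independent of the outcomes.

For the lower bound, let item $i$ have unit cost and cover element $i$ alone, with probability $p=1/\lceil\ln d\rceil$. Then $ADAPT=d/p$. By convexity, any fixed $(1-\epsilon)(d/p)\ln d$ items cover $X$ with probability at most $\exp(-d(1-p)^{(1-\epsilon)(\ln d)/p})=o(1)$. ∎

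## 3 Two tools

In Sections 3–5, $\Psi$ is a quantified Boolean formula of size $n$, and $n$ is large.

**Lemma 2.** *Let $2^w\ge2R$. There is a game of $R$ rounds, in each of which a prover sends a message of $w\cdot\mathrm{poly}(n,R)$ bits and then receives a challenge in $\{0,1\}^w$. A polynomial-time test accepts or rejects the transcript. Call a prefix of a transcript that ends with a message a history.*

*(a) If $\Psi$ is true, some prover is accepted for all challenges.*

*(b) If $\Psi$ is false, each history has a set of at most $6nR$ bad challenges, such that in every accepted transcript all but at most $2n^2$ challenges are bad for the preceding history.*

*Proof.* Over the field with $2^w$ elements, Shen [23] gives polynomials $f_0,\dots,f_s$ of total degree at most $3n$, with $s\le2n^2$. Here $f_0$ is the constant truth value of $\Psi$, and $f_s$ is easy to evaluate. Each $f_i(x)$ is easily computed from $x$ and the values of $f_{i+1}$ at two points determined by $x$.

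The game keeps claims "$f_i(x)=v$" at each level $i$ and never discards one. Initially the only claim is $f_0(0)=1$. In each round, for each level $i<s$ that has claims, let $\Gamma_i$ be the interpolating curve of degree less than $2R$ through the points on which these claims depend. The prover sends a polynomial $g_i$ of degree less than $6nR$, supposedly $f_{i+1}\circ\Gamma_i$. The test checks that $g_i$ implies all claims of level $i$. The challenge $r$ then adds the claims $f_{i+1}(\Gamma_i(r))=g_i(r)$. At the end, the claims of level $s$ are checked directly.

Part (a) is clear. For (b), given a history, let $i$ be the largest level with a false claim. If $i<s$ and $g_i$ passed its check, then $g_i\ne f_{i+1}\circ\Gamma_i$, and we call bad the points where they agree. Otherwise no challenge is bad. In an accepted transcript, every challenge that is not bad increases $i$, and $i$ never reaches $s$. ∎

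The second tool rests on two published results.

*Assignment testers* [9]. A circuit can be turned in polynomial time into a system of two-variable constraints over a constant alphabet, whose variables include the inputs of the circuit. Every accepted input extends to a solution. An assignment whose input part is at relative distance $\rho$ from the accepted inputs violates an $\Omega(\rho)$ fraction of the constraints (with $\rho=1$ if no input is accepted). The same holds for nondeterministic circuits: make the witness part of the input, repeat the original input until it is the longer part, and identify the copies afterwards.

*Parallel repetition* [22; 10, Corollary 1.2]. Consider a two-player game in which each answer of the first player is compatible with at most one answer of the second. If its value is at most $1-\rho$, then its $j$-fold repetition has value at most $(1-\rho^2/16)^j$.

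**Definition 2.** *Let $\Sigma=\{0,1\}^\lambda$ and $\mathcal V\subseteq\Sigma^\Omega$. A decoder of order $k$ is a left-regular bipartite multigraph with a set of labels for each vertex. Each left vertex $u$ has a tuple $(\omega_1,\dots,\omega_k)$, which is uniform in $\Omega^k$ when $u$ is uniform. A label $a$ of $u$ determines symbols $\sigma_1(a),\dots,\sigma_k(a)\in\Sigma$ and, for each edge $(u,x)$, a label $a|_x$ of $x$. An edge is consistent under a partial labelling if its ends are labelled $a$ and $a|_x$.*

**Lemma 3.** *For $0<\theta,\delta\le1/2$ there are $k\le(\theta^{-1}\log\delta^{-1})^{O(1)}$ and $\Delta\le(4k)^k$ with the following property. Given a nondeterministic circuit of size $s\ge\lambda|\Omega|$ for $\mathcal V$, one can construct in time $(sk2^\lambda)^{O(k)}$ a decoder of order $k$ and left degree $\Delta$, with $s^{O(k)}\Delta$ edges and labels of $O(k\lambda)$ bits, such that:*

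*(a) For each $y\in\mathcal V$, some labelling makes all edges consistent and has $\sigma_i=y(\omega_i)$ everywhere.*

*(b) Let $H\subseteq\Omega\times\Sigma$ be such that every $y\in\mathcal V$ has $\Pr_\omega[(\omega,y(\omega))\in H]\le1/(4k)$. Call a left label $a$ supported if $(\omega_i,\sigma_i(a))\in H$ for at least $\theta k$ indices $i$. Under any labelling, at most a $\delta$ fraction of the edges are consistent and have a supported left label.*

*Proof.* Encode each symbol by a binary code $C$ of polynomial length and constant relative distance. Apply the assignment tester to the set of encodings of members of $\mathcal V$. Add one variable with values in $\Sigma$ for each $\omega$.

A *question* consists of a constraint, an index $\omega$, and a position $p$ of the code, chosen uniformly and independently. It has four variables: the two of the constraint, the variable $\omega$, and the input bit $(\omega,p)$. An *answer* consists of a satisfying pair and a symbol $\sigma$. It gives the four variables the values of the pair, $\sigma$ and $C(\sigma)_p$.

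Let $m$ and $j$ be fixed below, and let $k=jm$. A left vertex is a $k$-tuple of questions, and its labels are the $k$-tuples of answers. An edge selects $j$ distinct coordinates, in order, and one variable in each. It leads to this $j$-tuple of variables, whose labels are the tuples of values. Part (a) is immediate.

For (b), consider the following game. The first player receives $m$ questions and must answer them so that at least one pair $(\omega,\sigma)$ lies in $H$. The second receives a random one of their $4m$ variables and must give it the same value.

Fix the second player's assignment $\phi$, and let $\rho$ be the fraction of questions on which it does not form an answer. The players lose with probability at least $\rho/4$. By the tester and the distance of $C$, the values $\phi(\omega)$ differ from a member of $\mathcal V$ on an $O(\rho)$ fraction of $\Omega$, or else $\mathcal V$ is empty and $\rho=\Omega(1)$. Hence
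$$\Pr_\omega[(\omega,\phi(\omega))\in H]\le\frac1{4m}+O(\rho).$$
If the last term is at most $1/(4m)$, then with probability at least $1/2$ none of the $m$ pairs $(\omega,\phi(\omega))$ lies in $H$, and the players lose with probability at least $1/(8m)$. Otherwise $\rho=\Omega(1/m)$. So the value is $1-\Omega(1/m)$, and for some $j=O(m^2\log\delta^{-1})$ the $j$-fold repetition has value at most $\delta/2$. Take $m$ to be a large constant times $\theta^{-2}\log\delta^{-1}$, so that $m\ge2/\theta$ and $j(1-\theta/2)^{m-1}\le1/2$.

Suppose a labelling violates (b). In the repeated game, the first player arranges his $jm$ questions into a left vertex by a random permutation, and both players answer by their labels. The resulting edge is uniform. Given the edge, the other $k-j$ coordinates are split uniformly into $j$ groups of size $m-1$. If the left label is supported, at least $\theta k/2$ of these coordinates give pairs in $H$. So with probability at least $1/2$ every group contains one. The players then win with probability more than $\delta/2$, a contradiction. ∎

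## 4 Token systems

We first let the policy collect abstract tokens, and turn them into sets in Section 5.

**Definition 3.** *A token system has a set of cells with positive weights summing to 1, and a set of values. A token is a pair (cell, value) and has the weight of its cell. There is a list of offers, which can be bought repeatedly. Each offer produces a random token whose expected weight equals the cost of the offer. A table assigns a value to every cell, and a nondeterministic circuit recognizes certain tables as valid.*

*At any time in a run, $W$ is the set of tokens obtained, and the load is their total weight, counted with repetition. The agreement of a table is the total weight of its tokens that lie in $W$.*

*The system is complete if some policy obtains all tokens of a valid table at expected cost at most $1+o(1)$. It is $(L,\eta)$-sound if in every fair run, while the load is at most $L$, all valid tables have agreement at most $\eta$.*

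Each construction will specify its fair runs, and the bounds on the probability of an unfair run hold for every policy. To *scale* a system is to multiply its costs and weights by a common factor. The *own load* of a scaled copy is measured before scaling.

Our systems have a parameter $b$ with $2\log n\le b\le n$. We say that a system has *complexity* $\kappa$, where $\kappa$ does not depend on $b$, if:

- the number of cells, the circuit size, and the reciprocals of all weights and costs are at most $n^\kappa$;
- values have at most $\kappa b$ bits, and the system can be written down in time $2^{\kappa b}$;
- a run is unfair with probability at most $n^\kappa2^{-b}$.

**Blocks.** A *block* has $M$ cells, and its values are pairs (symbol, nonce). The buyer chooses the symbol, and the nonce is a fresh random string of $b$ bits. Given $\ell\ge1$ and $\alpha\le1/2$, put $\beta=\alpha^2/(5\ell)$. Equip the block with a Reed–Solomon code of length $M$ and dimension $\lceil\beta M\rceil$, so that distinct codewords agree in fewer than $\beta M$ cells. For words of $m$ bits, symbols of $m/(\beta M)+\log M+1$ bits suffice.

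The first $\ell M$ tokens of the block are *counted*, and the block is *overloaded* if it receives more. A word is *committed* at the moment when $\alpha M$ cells have received a counted token carrying the symbol of its codeword. Fewer than $3\ell/\alpha$ words are ever committed. Indeed, $r=\lceil2\ell/\alpha\rceil$ committed words would need more than $r\alpha M-r^2\beta M/2>\ell M$ counted tokens.

Commitments will trigger *predictions*. A prediction names a block and one nonce for each of its cells. It is *hit* if a later counted token of that block has the predicted nonce. Since nonces are fresh,
$$\Pr[\text{some prediction is hit}]\le(\text{max. number of counted tokens})(\text{max. number of predictions})\,2^{-b}.\tag{1}$$

In the next two systems the weights have a small common denominator. We can therefore list the cells with repetitions so that a uniform entry is distributed according to the weights. We call the entries of this list *probes*.

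Our first system tolerates a large load, but only forces a small disagreement.

**Lemma 4.** *Let $L$ and $b$ be polylogarithmic in $n$. For some $h=O(\log n)$ there is a token system that is complete if $\Psi$ is true and $(L,1-\frac1{8h})$-sound if $\Psi$ is false. The number of probes and the circuit size are polynomial in $n$, and values have polylogarithmic length. A run is unfair with probability at most $n^{O(1)}2^{-b}$.*

*Proof.* Use Lemma 2 with $R=4n^2$ and $w=2b$, and let $2^h$ bound the length of a history. Each round has blocks $1,\dots,h$ of equal total weight, where block $i$ has $2^{h+1-i}$ cells of equal weight. Take $\alpha=1/2$ and $\ell=8hL$. An offer names a cell and a symbol.

A table is valid if it comes from an accepted transcript as follows. In each round, the symbols of block 1 encode the current history. The symbols of block $i+1$ encode the nonces of block $i$. The two nonces of block $h$ form the challenge. An honest prover fills the cells in order, at cost 1.

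Let $\Psi$ be false. A word committed in block $i+1$ predicts the nonces of block $i$ in the same round. A history committed in block 1 predicts each of its bad challenges for block $h$. A run is fair if no prediction is hit, and (1) gives the probability bound.

Fix a valid table and a round whose challenge is bad. Suppose that no block of this round is overloaded, and that in each block more than half of the table's tokens lie in $W$. Then the word of each block has been committed. Consider the block where this happened last. By that time its nonces had been predicted, by the next block in cyclic order. One of its agreeing tokens arrived later and hit this prediction, which is a contradiction.

At least half of the rounds have bad challenges, and the overloaded blocks have total weight at most $L/\ell=1/(8h)$. So blocks of total weight at least $\frac1{2h}-\frac1{8h}$ disagree with $W$ in at least half of their cells. ∎

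The second system forces almost total disagreement. Its size grows quickly with the load.

**Lemma 5.** *Let $L$ and $1/\eta$ be integers at most $\log n$. There is a token system of complexity $(L/\eta)^{O(1)}$, with $n^{(L/\eta)^{O(1)}}$ probes, that is complete if $\Psi$ is true and $(L,4\eta)$-sound if $\Psi$ is false.*

*Proof.* Put $\ell=L/\eta$, $\alpha=\eta/2$, $J=12\ell/\eta^2$ and $R=2n^2/\eta$. Let $M_1=8n^3/\eta$, $M_{j+1}=n^cM_j$ and $M=\sum_{j\le J}M_j$, where $c$ is a large integer constant. We play $J$ games from Lemma 2, where game $j$ has $w=bM_j$. Each round has blocks $1,\dots,J$, and block $j$ has $M_j$ cells of weight $1/(RJM_j)$.

A table is valid if there are $J$ accepted transcripts with the following two properties in each round. The nonces of block $j$ form the challenge of game $j$. The symbols of block $j$ encode the current histories of games $1,\dots,j-1$. For large $c$ these histories fit into a word of $M_j$ bits.

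An offer names a round, and a cell and a symbol in *each* block of that round. It costs $1/(RM)$. It chooses one block, namely $j$ with probability $M_j/M$, and produces a token in the named cell of that block. The expected weight equals the cost.

An honest prover always names an unfilled cell in every unfinished block. The number of purchases needed for block $j$ has mean $M$ and standard deviation at most $M/\sqrt{M_j}$. So a round takes at most $M(1+\sum_jM_j^{-1/2})=(1+o(1))M$ purchases in expectation.

Let $\Psi$ be false. A word committed in block $j'$ predicts, for each $j<j'$, the bad challenges of its $j$-th history as nonces for block $j$. Draw in advance the blocks chosen by the first $3\ell M$ purchases of each round. A run is fair if no prediction is hit and the following holds:

(∗) Any $\eta M/4$ consecutive ones among these purchases choose each block $j$ more than $\eta M_j/8$ and fewer than $\eta M_j/2$ times.

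By (1) and the Chernoff bound, a run is unfair with probability at most $n^{O(J)}2^{-b}$.

Fix a valid table. Call a block *strong* if it is not overloaded, its challenge is bad, and more than an $\eta$ fraction of its tokens in the table lie in $W$. Overloaded blocks have total weight at most $\eta$, and so do blocks whose challenge is not bad. It remains to show that at most $\eta J$ blocks of any round are strong.

By (∗), a round with a block that is not overloaded has fewer than $3\ell M$ purchases. For a strong block $j$, let $T_j$ be the time when its word is committed. Let $T_j'$ be the time when the last of its agreeing tokens is first obtained. The interval $(T_j,T_j']$ contains more than $\eta M_j/2$ tokens of block $j$, and hence more than $\eta M/4$ purchases of this round.

If $j<j'$ are both strong, then the nonces of block $j$ are predicted at time $T_{j'}$, so $T_j'\le T_{j'}$. Thus the intervals are disjoint, and there are at most $12\ell/\eta=\eta J$ of them. ∎

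Validity is a global condition, while an element of a ground set can depend on only a few tokens of a table. We now make soundness local. A *window* is a $D$-tuple of cells, and a *view* of it is a $D$-tuple of values. The *score* of a view is the fraction of its $D$ tokens that lie in $W$.

**Lemma 6.** *Fix $\epsilon>0$, and let $1\le L=O(\log\log n)$. There is a token system of complexity $\kappa=2^{O(L)}$, with a list $\Omega$ of at most $n^\kappa$ windows of length $D\le\kappa$, and a set of admissible views for each window. The weight of a cell is its frequency among the entries of the windows, and a valid table induces an admissible view on every window.*

*If $\Psi$ is true, the system is complete. If $\Psi$ is false, then in a fair run with load at most $L$, all but an $\epsilon$ fraction of the windows have no admissible view of score above $\epsilon$.*

*Proof.* Put $E=\lceil3/\epsilon\rceil$ and $\theta=1/E^2$. Let $\delta$ be a small constant and $\ell=\lceil EL/\delta\rceil$. We use Lemma 3 with parameters $\theta$ and $\delta/\ell$, so $k=(\log\ell)^{O(1)}$ and $\Delta=2^{O(L)}$. Let $\mathcal T$ be a system from Lemma 5 that is $(8kEL/\theta,\ \theta/(8k))$-sound. We construct systems $\mathcal S_1,\dots,\mathcal S_E$, and the last is the one required. The first is $\mathcal T$, with the probes as windows and all views admissible.

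Given $\mathcal S_e$, take a decoder for the set of tuples of views that valid tables induce on its windows. Let $\pi(x)$ be the fraction of edges at the right vertex $x$. The system $\mathcal S_{e+1}$ consists of $\mathcal S_e$ scaled by $e/(e+1)$ and, for each $x$, a copy of $\mathcal T$ scaled by $\pi(x)/(e+1)$. Write $(x,z)$ for cell $z$ in this copy. With every purchase in this copy the buyer also names a label of $x$. We call it the *tag*, and it becomes part of the value.

A window of $\mathcal S_{e+1}$ is given by a left vertex $u$ and a probe $z$ of $\mathcal T$. Its *old* entries are those of the $k$ windows $\omega_1,\dots,\omega_k$ of $u$. Its *new* entries are the cells $(x,z)$, one for each edge $(u,x)$. Entries of each kind are repeated equally often, so that the new ones form a $1/(e+1)$ fraction. A view is admissible if there is a label $a$ of $u$ such that:

- the old entries carry $\sigma_1(a),\dots,\sigma_k(a)$, and these views are admissible;
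- the new entry of each edge $(u,x)$ has tag $a|_x$.

A table is valid if it is valid on $\mathcal S_e$, it is valid on each new copy when tags are ignored, and all its views are admissible.

An honest policy obtains a valid table of $\mathcal S_e$ and then plays the new copies with the tags from Lemma 3(a). Each of the $E$ steps multiplies the complexity and the window length by $2^{O(L)}$. A run is fair if it is fair in every copy of $\mathcal T$.

Now let $\Psi$ be false, and fix a fair run of $\mathcal S_E$ with load at most $L$. In $\mathcal S_e$, the copies whose own load exceeds $8kEL/\theta$ have total weight at most $\theta/(8k)$. So every valid table of $\mathcal S_e$ has agreement at most $\theta/(4k)$. Let $H$ be the set of pairs (window, view) of $\mathcal S_e$ with score at least $\theta$. By Markov's inequality, $H$ satisfies the hypothesis of Lemma 3(b).

Call a window of $\mathcal S_e$ *exceptional* if it has an admissible view of score above $1/e+2e\theta$. Let $\delta_e$ be the fraction of exceptional windows, so $\delta_1=0$. Call a new cell *light* if it has received at most $\ell$ tokens. The other new cells make up at most a $\delta$ fraction of the new weight. For a random window $(u,z)$ of $\mathcal S_{e+1}$, consider three events.

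1. More than $\theta k$ of the windows $\omega_i$ are exceptional. This has probability at most $\delta_e/\theta$.
2. More than a $\theta/2$ fraction of the new entries are not light. This has probability at most $2\delta/\theta$.
3. Some supported label $a$ of $u$ has the property that, for at least a $\theta/2$ fraction of the edges $(u,x)$, the cell $(x,z)$ is light and has received the tag $a|_x$.

The third event has probability at most $2\delta/\theta$. To see this, fix $z$. Label each $u$ by such an $a$, if there is one, and label each $x$ by a random tag received at $(x,z)$. Lemma 3(b) gives $\Pr[\text{event 3}]\cdot\theta/(2\ell)\le\delta/\ell$.

Suppose none of the events occurs, and take an admissible view. If at most a $\theta$ fraction of its new entries lie in $W$, its score is at most
$$\frac e{e+1}\Big(\frac1e+2e\theta+\theta\Big)+\theta\le\frac1{e+1}+2(e+1)\theta.$$
Otherwise its label is not supported. Then at most a $2\theta$ fraction of its old entries lie in $W$, and its score is at most $1/(e+1)+2\theta$.

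Hence $\delta_{e+1}\le(\delta_e+4\delta)/\theta$, which gives $\delta_E\le\epsilon$ for small $\delta$. Finally, $1/E+2E\theta\le\epsilon$. ∎

## 5 Hardness of Stochastic Set Cover

We work with multiplicity, and at first we let the ground set be a finite probability space. Every outcome of an item carries a positive *load*, whose expectation is the cost of the item. So the expected load of any policy equals its expected cost. Fix a rational $0<\epsilon\le0.1$.

**Lemma 7.** *Let $1\le L=O(\log\log n)$. There are $\kappa=2^{O(L)}$ and an instance whose costs and loads are at least $n^{-\kappa}$, with the following properties. In time $2^{\kappa b}$ one can list the items, sample an element, and find the outcomes containing it.*

*(a) If $\Psi$ is true, some policy covers every element at expected cost at most $1+2\epsilon$.*

*(b) If $\Psi$ is false, then for every policy the following holds with probability at least $1-n^\kappa2^{-b}$. Whenever the load $\mu$ is at most $L$, the uncovered elements have measure at least $e^{-(1+7\epsilon)\mu}$.*

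*Proof.* Put $G=\lceil\epsilon^{-1}\ln\epsilon^{-1}\rceil$ and $\epsilon'=\epsilon^2/(2G)$. Take the system $\mathcal S$ of Lemma 6 with parameter $\epsilon'$ and load bound $L'=L/(\epsilon'\epsilon(1-\epsilon)^G)$. Let $q=\epsilon/D$ and $r=(1-q)^D$. Then $r\ge1-\epsilon$, $1-r\ge\epsilon-\epsilon^2/2$ and $r^G\le\epsilon$.

An element consists of independent uniform windows $\omega_1,\dots,\omega_G$ and independent bits $Y(g,p,v)$. Here $g\le G$, $p\le D$, and $v$ is a value. Each bit equals 1 with probability $q$. A view $V$ is *silent at $g$* if $Y(g,p,V_p)=0$ for all $p$. This has probability $r$. There are two kinds of items.

- For each $g\le G$ and each prefix $(\omega_1,\dots,\omega_{g-1})$, there is a copy of $\mathcal S$ scaled by $\epsilon r^{g-1}|\Omega|^{1-g}$. With each purchase the buyer names admissible views $V^1,\dots,V^{g-1}$ of the windows in the prefix. The resulting token $(z,v)$ covers an element with this prefix if every $V^i$ is silent at $i$, and $Y(g,p,v)=1$ for some position $p$ at which $\omega_g$ has the cell $z$. Its load is its scaled weight.
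- For each $(\omega_1,\dots,\omega_G)$ and admissible views $V^1,\dots,V^G$, there is a deterministic item of cost $r^G|\Omega|^{-G}$. It covers the elements with these windows for which every $V^i$ is silent at $i$.

An honest policy obtains a valid table in every copy, in order of increasing $g$. It always names the views of the tables already obtained along the prefix. It then buys the corresponding deterministic item for each tuple of windows. An element is covered by the first view that is not silent, or else by the deterministic item. The expected cost is at most $(1+o(1))\epsilon/(1-r)+r^G\le1+2\epsilon$.

For (b), suppose that all copies have fair runs. Fix the windows $\vec\omega$. The covered set is then a union of events, which we call *atoms*. There is one for each token obtained and each matching position $p$, of probability $qr^{g-1}$. There is one for each matching deterministic item bought, of probability $r^G$. Let $\mu(\vec\omega)$ be the sum of their probabilities. The scaling was chosen so that $\mathbf E[\mu(\vec\omega)]=\mu$. In particular, the uncovered measure is at least $1-\mu$, which settles the case $\mu<\epsilon$.

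Call $\vec\omega$ *good* if, for every $g$, each admissible view of $\omega_g$ has score at most $\epsilon'$ in the copy indexed by $(\omega_1,\dots,\omega_{g-1})$. The own load of this copy exceeds $L'$ with probability at most $\epsilon'$. By Lemma 6, $\vec\omega$ is good with probability at least $1-2G\epsilon'=1-\epsilon^2$.

Fix a good $\vec\omega$. Call the bit $Y(g,p,v)$ *active* if that copy has produced the value $v$ at the $p$-th cell of $\omega_g$. An atom requires at most one bit to be 1, and this bit is active. Among the bits that it requires to be 0, at most $G\epsilon'D$ are active. Delete these requirements. This enlarges the atom by a factor of at most $r^{-G\epsilon'}\le1+\epsilon$.

Now all atoms are increasing in the active bits and decreasing in the others. By Harris's inequality [15], their complements are positively correlated. Each original atom has probability at most $\epsilon$, so
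$$\Pr[\text{uncovered}\mid\vec\omega]\ge\prod_{\text{atoms }A}\big(1-(1+\epsilon)\Pr[A]\big)\ge e^{-(1+4\epsilon)\mu(\vec\omega)}.$$
By Jensen's inequality, the uncovered measure is at least $(1-\epsilon^2)\exp\big(-\frac{1+4\epsilon}{1-\epsilon^2}\mu\big)$. For $\mu\ge\epsilon$ this is at least $e^{-(1+7\epsilon)\mu}$. ∎

Lemma 7 has the right rate of decay, but only up to load $O(\log\log n)$. To reach load $\ln d$, we combine many copies of it by means of Lemma 4.

**Theorem 1.** *For every fixed $\epsilon_0>0$ there is a randomized algorithm which, given a quantified Boolean formula $\Psi$ of size $n$, outputs in time $2^{(\log n)^{O(1)}}$ an instance of Stochastic Set Cover such that:*

- *if $\Psi$ is true, then always $ADAPT\le1$;*
- *if $\Psi$ is false, then with probability at least $1/2$, $ADAPT\ge(1-\epsilon_0)\ln d$.*

*This holds both with and without multiplicity.*

*Proof.* **Parameters.** Let $L=\lceil\ln(2\epsilon^{-1}\log^2n)\rceil$, and call the instance of Lemma 7 the *inner instance*. Its parameter $\kappa$ is at most $(\log n)^{c}$ for some constant $c=c(\epsilon)$. Put $t=b=\lceil(\log n)^{c+4}\rceil$.

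Let $\mathcal C$ be the system of Lemma 4 with load bound $t/\epsilon$. Let $k=(\log\log n)^{O(1)}$ be the order given by Lemma 3 for $\theta=1/2$ and $\delta=\epsilon^2/(16t^2)$. Let $\Omega$ be the set of tuples of $Q_0=\lceil8h\ln(4k)\rceil$ probes of $\mathcal C$. Take a decoder for the tuples of values that valid tables induce on $\Omega$.

A left vertex $u$ then specifies cells $z_1,\dots,z_Q$, where $Q=kQ_0\le\log^2n$. A label $a$ of $u$ specifies values $a_1,\dots,a_Q$ for these cells. The number of edges is at most $2^{\log^3n}$. Let $\mathcal U$ be the set of left vertices, and let $\pi(x)$ be the fraction of edges at $x$.

**The instance.** An element consists of the following independent parts:

- a uniform edge $(u,x)$;
- a bit $Z(a')$ for each label $a'$ of $x$, equal to 1 with probability $\epsilon/2$;
- a bit $Y(p,v)$ for each $p\le Q$ and each value $v$, equal to 1 with probability $\epsilon/(2Q)$;
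- an element $\xi_a$ of the inner instance for each label $a$ of $u$.

There are three kinds of items, and each covers only elements whose edge involves the vertex or cell named.

- The offers of $\mathcal C$, scaled by $\epsilon$. The token $(z,v)$ covers an element if $z_p=z$ and $Y(p,v)=1$ for some $p$.
- For each $x$ and each label $a'$ of $x$, a deterministic item of cost $\epsilon\pi(x)$. It covers an element if $Z(a')=1$.
- For each $u$ and each label $a$ of $u$, a copy of the inner instance scaled by $1/|\mathcal U|$. An outcome covers an element if it contains $\xi_a$ and all the $Q+1$ bits $Z(a|_x),Y(1,a_1),\dots,Y(Q,a_Q)$ are 0.

We also add a *universal* item of cost $2t$ that covers everything. If $1/S$ is the smallest load of an outcome, then $\log S=O(\kappa\log n+\log^3n)=o(t)$.

**True formulas.** Obtain a valid table of $\mathcal C$ and take the labelling from Lemma 3(a). Buy the label of each right vertex. For each $u$, cover the inner copy that belongs to its label. An element is covered by one of the first two kinds of items if one of its $Q+1$ bits is 1, and by the inner copy otherwise. The expected cost is at most $1+4\epsilon$.

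**False formulas.** Follow any policy while its load is at most $t$. It touches at most $tS$ inner copies. The run of $\mathcal C$ is fair, and all touched copies satisfy Lemma 7(b), except with probability $(tSn^\kappa+n^{O(1)})2^{-b}=o(1)$. Assume this.

Let $\mu_{u,a}$ be the own load of the copy $(u,a)$, and call $a$ *full* if $\mu_{u,a}>L$. Let $W$ be the set of tokens of $\mathcal C$ obtained. For an edge $f=(u,x)$ put
$$\mu_f=\sum_a\mu_{u,a}+\epsilon\cdot\#\{\text{labels bought at }x\}+\frac\epsilon Q\cdot\#\{(p,v):(z_p,v)\in W\}.$$
The average of $\mu_f$ is at most $t$. So at least an $\epsilon/2$ fraction of the edges have $\mu_f\le(1+\epsilon)t$. At such an edge, $u$ has at most $2t$ full labels and $x$ has at most $2t/\epsilon$ bought labels.

Call such an edge *lost* if some full label $a$ has $a|_x$ bought and all its $Q$ tokens in $W$. Let $H$ be the set of pairs (tuple of probes, tuple of values) whose $Q_0$ tokens all lie in $W$. Since $(1-\frac1{8h})^{Q_0}\le1/(4k)$, Lemma 4 shows that $H$ satisfies the hypothesis of Lemma 3(b). Give each left vertex a random full label and each right vertex a random bought label. It follows that the fraction of lost edges is at most $\delta\cdot4t^2/\epsilon=\epsilon/4$.

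Consider an edge with $\mu_f\le(1+\epsilon)t$ that is not lost. An element on it is uncovered if the following conditions hold.

1. The bits of all bought labels and of all obtained tokens are 0. Each $Z$ bit contributes a factor of at least $e^{-\epsilon}$ to the probability, and each $Y$ bit at least $e^{-\epsilon/Q}$.
2. For each full label $a$, a chosen one of its $Q+1$ bits, not fixed in condition 1, equals 1. Such a bit exists because the edge is not lost. It contributes at least $\epsilon/(2Q)\ge e^{-L}\ge e^{-\mu_{u,a}}$.
3. For each other label $a$, the element $\xi_a$ is uncovered in its copy. This contributes at least $e^{-(1+7\epsilon)\mu_{u,a}}$.

Together these have probability at least $e^{-(1+7\epsilon)\mu_f}$. Hence the uncovered measure is at least $m_0=(\epsilon/4)e^{-(1+9\epsilon)t}$.

**The ground set.** Let $X$ consist of $d=\lceil e^{(1+10\epsilon)t}\rceil$ independent samples from the space. The whole instance can be written down in quasi-polynomial time. The policy for true formulas covers every sample.

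There are quasi-polynomially many outcomes, and a collection of load at most $t$ contains at most $tS$ of them. So there are $\exp(e^{o(t)})$ such collections. A fixed collection that leaves measure at least $m_0$ uncovered covers $X$ with probability at most $e^{-dm_0}\le\exp(-\epsilon e^{\epsilon t}/4)$. With probability $1-o(1)$, none of these collections covers $X$. In that case, if $\Psi$ is false, every policy needs load above $t$ with probability $1-o(1)$, and so $ADAPT\ge(1-o(1))t$.

For the model without multiplicity, supply enough copies of each item that exhausting them costs at least $2t/\epsilon$. The honest policy buys the universal item if it runs out of an item. This raises its cost by a factor of at most $1+\epsilon$, and the lower bound remains valid. Finally, divide all costs by $(1+\epsilon)(1+4\epsilon)$ and choose $\epsilon$ small in terms of $\epsilon_0$. ∎

**Corollary 1.** *If a polynomial-time algorithm with an oracle $O$ approximates $ADAPT$ within $(1-\epsilon_0)\ln d$, in either model, then every language in PSPACE has a zero-error randomized quasi-polynomial-time algorithm with oracle $O$.*

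*Proof.* Apply Theorem 1, with $\epsilon_0/2$, to both $\Psi$ and its negation. ∎

With multiplicity, the costs in Theorem 1 can be made equal. Replace item $i$ by an item of the minimum cost $c_{\min}$ that produces $S(i)$ with probability $c_{\min}/c_i$ and the empty set otherwise. This preserves $ADAPT$.

## 6 Approximation with few alternations

Now consider an instance with multiplicity, of size $N\ge d$. We define a relaxation in which the outcomes may be biased in the policy's favor, at a price proportional to relative entropy. We show that it captures partial covering, and then that it can be evaluated with few alternations.

Fix $\gamma\in(0,1)$ and let $N$ be large. Put
$$m=\lceil\sqrt{\log N}\rceil,\qquad\delta=8/m,\qquad g=\lceil N^{\gamma/m}\rceil,\qquad J=\lceil1/\gamma\rceil+2.$$
Then $g^m\le2N^\gamma$, and $g$ exceeds every fixed power of $\log N$. For a *shift* $r\in\{0,\dots,m-1\}$, let
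$$K_j=g^{r+(j-1)m},\qquad w_j=\frac1{gK_{j-1}},\qquad T_j=16JK_j,\qquad\theta_j=\frac{w_j}{\delta^2}.$$
*Range $j$* is the interval $(1/K_j,w_j]$. Every number in $[1/d,1]$ lies in one of the ranges $1,\dots,J$ for all shifts but one. All $T_j$ are polynomial in $N$.

Fix a nonempty $U\subseteq X$ and a shift. An *entry* of type $j$ is either *null* or a triple $(i,S,w)$. Here $S$ is a possible outcome of item $i$, and the *weight* $w\le1$ is a multiple of $1/|U|$ in range $j$. Null entries have weight 0. There are at most $N^3$ entries. Let $\mathcal P_j$ be the polytope of distributions $\nu$ on entries of type $j$ such that
$$\sum_ic_iz_i\le\frac1{K_j},\qquad\text{where }z_i=\max_S\frac{\sum_w\nu(i,S,w)}{\Pr[S(i)=S]}.$$

A policy can generate an entry with law $\nu\in\mathcal P_j$, and really obtain its set, at expected cost at most $1/K_j$. It draws the item $i$, or null, from its marginal. It then buys $i$ repeatedly, accepting an outcome $S$ with probability $\sum_w\nu(i,S,w)/(z_i\Pr[S(i)=S])$. Finally it draws $w$ given $(i,S)$. The expected number of purchases of $i$ is $z_i$.

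A law on sequences of $T_j$ entries of type $j$ is *affordable* if all its conditional laws for the next entry lie in $\mathcal P_j$. A *script* $\tau=(\tau^1,\dots,\tau^J)$ consists of one such sequence of each type. It is *successful* if its triples $(i,S,w)$ can be given disjoint subsets of $U$, each contained in $S$ and of size $w|U|$, with total size at least $(1-\delta)|U|$. This can be tested by bipartite matching.

Let $V_J(\tau)$ be the indicator of success, and define
$$V_{j-1}(\tau^{<j})=\theta_j\ln\max_{Q\text{ affordable}}\mathbf E_{\tau^j\sim Q}\big[e^{V_j(\tau^{\le j})/\theta_j}\big].\tag{2}$$
The number $V_0\in[0,1]$ is our relaxation. We use the Gibbs variational formula
$$\theta\ln\mathbf E_Q[e^{V/\theta}]=\max_P\big(\mathbf E_P[V]-\theta\,\mathrm{KL}(P\|Q)\big).\tag{3}$$

**Lemma 8.** *If $ADAPT\le1$, then for every $U$ some shift has $V_0\ge0.7$.*

*Proof.* Run an optimal policy, and let the weight of a purchase be the fraction of $U$ that it newly covers. The weights sum to 1. So for some shift, the purchases outside all ranges have expected total weight at most $1/m$. Their weight exceeds $\delta$ with probability at most $1/8$.

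For each $j$, record the purchases whose weight is in range $j$. There are at most $K_j$ of them. Also insert null entries as follows. When the policy is about to buy item $i$, toss a coin which, with probability $K_jc_i/(1+K_jc_i)$, records a null and is tossed again. Use independent coins for different $j$. The expected number of nulls is at most $K_j$. Pad or truncate the record to length $T_j$. With probability at least $7/8$ no record is truncated, so the resulting script is successful with probability at least $3/4$.

At each toss, the expected cost incurred is $1/K_j$ times the probability of a null. Hence, given the past, the expected cost until the next entry is at most $1/K_j$. The probability that this entry has item $i$ and outcome $S$ is at most $\Pr[S(i)=S]$ times the expected number of purchases of $i$ until then. So its law is in $\mathcal P_j$. By convexity, the marginal law $Q_j$ of $\tau^j$ is affordable.

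Apply (3) with $Q=Q_j$, and with $P$ the law of $\tau^j$ given $\tau^{<j}$. The expected relative entropy is the mutual information of $\tau^j$ and $\tau^{<j}$. It is zero for $j=1$, and otherwise at most the entropy of $\tau^{<j}$, which is $O(T_{j-1}\log N)$. Therefore
$$V_0\ge\frac34-\sum_{j\ge2}O(\theta_jT_{j-1}\log N)=\frac34-O\Big(\frac{J^2\log N}{g\delta^2}\Big)\ge0.7.\qquad∎$$

**Lemma 9.** *If $V_0\ge1/2$, then some policy of expected cost at most $16J^2$ leaves at most $13\delta|U|$ elements of $U$ uncovered, with probability at least $1/4$.*

*Proof.* Take the maximizers $Q$ in (2) and $P$ in (3) at every level. The laws $P$ define a random script, and
$$V_0=\Pr[\text{success}]-\sum_j\theta_jD_j,$$
where $D_j$ is the expected relative entropy at level $j$. So success has probability at least $1/2$, and $\sum_j\theta_jD_j\le1$.

The policy generates this script entry by entry. Let $p$ and $\nu$ be the conditional laws of the next entry under $P$ and $Q$. The policy obtains a real entry with law $\nu$ and couples it maximally with a script entry of law $p$. If the two differ, we call the script entry *fake*. The expected cost is at most $\sum_jT_j/K_j=16J^2$.

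For nonnegative numbers, $(p-\nu)^+\le\delta p+(\sqrt p-\sqrt\nu)^2/\delta$. Also, $\sum_e(\sqrt{p(e)}-\sqrt{\nu(e)})^2\le\mathrm{KL}(p\|\nu)$. So the expected fake weight of a step of type $j$ is at most
$$\sum_ew(e)\big(p(e)-\nu(e)\big)^+\le\delta\sum_ew(e)p(e)+\frac{w_j}\delta\,\mathrm{KL}(p\|\nu).$$
Sum this over the steps that begin while the script has total weight at most 1. These steps have total weight at most 2, and they include all steps of a successful script. By the chain rule, their expected fake weight is at most $2\delta+\delta\sum_j\theta_jD_j\le3\delta$. Thus, with probability at least $1/4$, the script is successful and its fake weight is at most $12\delta$. ∎

To evaluate (2), we use a stack of oracles. A *level* is a procedure with polynomial time, a bounded number of alternations, and oracle access to the lower levels. All levels share one polynomial bound on time and query length. A stack of $s$ levels, with $s$ polynomial, can be simulated in polynomial time with $O(s)$ alternations: guess the oracle answers and universally choose one to verify. By Stockmeyer's theorem [24], one level can approximate a sum of exponentially many nonnegative numbers of polynomial length, given by an oracle, within a factor $1+1/\mathrm{poly}(N)$.

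**Lemma 10.** *Let $F$ be a positive function on sequences of $T=T_j$ entries of type $j$, given by an oracle with values of polynomial length. For any polynomially bounded $I$, the number $Z^*=\max_{Q\text{ affordable}}\mathbf E_Q[F]$ can be approximated within a factor $N^{O(T/I)}$ using $O(I)$ further levels.*

*Proof.* We construct affordable laws $Q_0,\dots,Q_I$. For each entry $e$, take a member of $\mathcal P_j$ that maximizes the probability of $e$, and let $\nu_0$ be their average. Then $\nu\le N^3\nu_0$ for all $\nu\in\mathcal P_j$. Under $Q_0$ the entries are independent with law $\nu_0$.

Given $Q_i$, let $Z_i=\mathbf E_{Q_i}[F]$ and $P_i=Q_iF/Z_i$. For each prefix, let $p$ be the law of the next entry under $P_i$. Define the next entry under $Q_{i+1}$ to have a positive law $\nu\in\mathcal P_j$ such that
$$\sum_ep(e)\frac{\nu'(e)}{\nu(e)}\le1+O(1/I)\qquad\text{for all }\nu'\in\mathcal P_j.\tag{4}$$

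Such a $\nu$ can be found with a bounded number of levels. First compute a distribution $\tilde p$ within a factor $1+O(1/I)$ of $p$ by approximate summation. The maximizer of $\sum\tilde p(e)\ln\nu(e)$ over $\mathcal P_j$ satisfies (4) for $\tilde p$ with right side 1, by first-order optimality. Mix it with $\nu_0$ in proportion $1/(2I)$, round the non-null probabilities down, and put the remainder on null. This gives a solution for $\tilde p$ of fixed polynomial length. Since (4) can be checked by linear programming, one level finds the lexicographically first such solution.

Let $Q$ attain $Z^*$, and put $P=QF/Z^*$. Applying (4) to the positions from last to first gives
$$\frac{Z^*}{Z_i}\,\mathbf E_P\Big[\frac{Q_i}{Q_{i+1}}\Big]=\sum_\tau\frac{P_i(\tau)Q(\tau)}{Q_{i+1}(\tau)}\le e^{O(T/I)}.$$
By Jensen's inequality, $\ln(Z^*/Z_i)\le\mathbf E_P[\ln(Q_{i+1}/Q_i)]+O(T/I)$. Sum over $i<I$ and use $Q_I\le N^{3T}Q_0$. Some $i$ has $\ln(Z^*/Z_i)=O(T\log N/I)$. Since every $Z_i\le Z^*$, it suffices to approximate $\max_iZ_i$. ∎

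**Theorem 2.** *There is an absolute constant $C$ such that the following holds for every fixed $\gamma\in(0,1)$. For Stochastic Set Cover with multiplicity and $d\ge3$, an alternating machine with polynomial time and $N^{\gamma+o(1)}$ alternations accepts if $ADAPT\le1$ and rejects if $ADAPT>C\gamma^{-2}\ln d/\ln\ln d$.*

*Proof.* The map from $V_j$ to $V_{j-1}$ in (2) is monotone and commutes with adding constants, so additive errors simply accumulate. The numbers $e^{V_j/\theta_j}$ can be rounded to polynomial length with negligible relative error. Lemma 10 evaluates one step of (2) with additive error $O(\theta_jT_j\log N/I)$. Since $\theta_jT_j\le16Jg^m/\delta^2$, some $I=N^{\gamma+o(1)}$ gives $V_0$ within $0.1$, using $O(JI)$ levels.

Accept if for every nonempty $U$ some shift has a computed value of at least $0.6$. By Lemma 8, we accept when $ADAPT\le1$.

Conversely, suppose we accept. Then Lemma 9 applies to every $U$, and we use it repeatedly on the set of uncovered elements. Each phase has expected cost at most $16J^2$. With probability at least $1/4$, it shrinks the uncovered set by a factor $1/(13\delta)=\Omega(\sqrt{\log N})$. Therefore
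$$ADAPT=O\Big(J^2\Big(1+\frac{\log d}{\log\log N}\Big)\Big)=O\Big(\frac{\ln d}{\gamma^2\ln\ln d}\Big).\qquad∎$$

**Corollary 2.** *Suppose that Theorem 1 holds for the model with multiplicity with a polynomial-time reduction, and with $(1-\epsilon_0)\ln d$ replaced by any function that is $\omega(\log d/\log\log d)$. Then for every $\gamma>0$, every language in PSPACE can be decided in polynomial time with $O(n^\gamma)$ alternations.*

*Proof.* Compose with a polynomial reduction from the language to quantified formulas, so that $N\le n^c$. Choose the coins of the reduction universally, and apply Theorem 2 with $\gamma/(2c)$. Its factor is below the assumed gap unless $d$ is bounded. For bounded $d$, dynamic programming over the subsets of $X$ computes $ADAPT$ in polynomial time. ∎

## 7 Concluding remarks

With multiplicity, the adaptivity gap of Stochastic Set Cover, its polynomial-time approximation threshold, and its threshold for PSPACE-hardness under randomized quasi-polynomial reductions all equal $(1+o(1))\ln d$. This is one precise form of the connection sought in [13]. Corollary 2 shows that the agreement depends on the kind of reduction, in a way that has no counterpart in the deterministic problem.

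The main open question is the PSPACE threshold under polynomial-time reductions. Lemma 7 with constant $L$ and $b=O(\log n)$, followed by the sampling step of Theorem 1, gives randomized polynomial-time hardness for every constant factor. Theorem 2 suggests that the answer may be $\Theta(\log d/\log\log d)$. We have not derandomized Theorem 1. We also do not know whether Theorem 2 holds without multiplicity, since its proof relies on buying an item repeatedly.
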